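# Recovering the Loss-Optimal Smoothing Parameter in Density Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For smooth kernels, Hall and Marron showed that the bandwidth minimizing Integrated Squared Error (ISE) cannot be estimated at a relative rate faster than $n^{-1/10}$, while the minimizer of Mean Integrated Squared Error (MISE) admits the rate $n^{-1/2}$. We show that this ordering can be reversed. For each $\alpha<1/2$ there are nonnegative $\alpha$-Hölder kernels, arbitrarily close to the usual ones, for which an explicit selector finds the ISE-optimal bandwidth with relative error $\exp(-n^c)$. The exponent $1/2$ is sharp. For the ordinary histogram, the ISE-optimal number of bins can be found exactly, with probability tending to one, when the density has smoothness above $3/2$. This threshold is also sharp. In both problems the MISE-optimal choice is provably harder to estimate.

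key words: anti-concentration, bandwidth selection, density estimation, histograms, integrated squared error.

Subject Classification: Primary 62G07; secondary 62G20, 60E15.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations from a density $f$. The kernel estimator with bandwidth $h$ is
$$\hat f_h=n^{-1}\sum_iK_h(\cdot-X_i),\qquad K_h=h^{-1}K(\cdot/h).$$
Its loss (ISE) and risk (MISE) are
$$\Delta(h,f)=\int(\hat f_h-f)^2,\qquad M(h,f)=E_f\Delta(h,f),$$
with minimizers $\hat h_f$ and $h_f$. A *selector* is any measurable function of the data. Which minimizer should a selector aim at?

Hall and Marron (1987b, 1988) proved that every selector misses $\hat h_f$ by a relative error of order at least $n^{-1/10}$. Their second paper shows that this is so even if $f$ is known up to scale. Cross-validation attains this rate (Hall and Marron 1987a), and Hall and Johnstone (1992) found the best constant. By contrast, $h_f$ can be estimated at rate $n^{-1/2}$, with best constant due to Fan and Marron (1992). Hall and Marron (1988) concluded that the minimizer of the loss is out of reach, and that the minimizer of the risk should be the target. See Jones (1991) for the ensuing debate.

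This paper shows that the difficulty is not inherent in the loss. It comes from the smoothness of $\Delta$ as a function of $h$. The part of $\Delta(\cdot,f)$ that cannot be learned from the data is, near the minimum, almost linear in $h$. Adding a small linear function moves the minimizer of a smooth curve, but need not move that of a rough curve. If the rough part of $\Delta$ is observable, then densities that cannot be told apart share practically the same $\hat h_f$, although they have different $h_f$.

Section 2 treats kernel estimators. A fixed, arbitrarily small perturbation of the kernel improves the attainable relative error for $\hat h_f$ from $n^{-1/10}$ to $\exp(-n^c)$, while the bound $n^{-1/2}$ for $h_f$ remains. Section 3 shows that the histogram needs no perturbation: its loss-optimal number of bins can be recovered exactly.

The insensitivity of a rough minimum to tilting is familiar for Brownian motion with parabolic drift (Groeneboom 1989). Maillard (2021) found Brownian behavior in cross-validation criteria for series estimators. Our main tool is a bound on near-ties, in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) and the Gaussian inequalities of Belloni, Fang and Shen (2024). We need such a bound for degenerate U-statistics at exponentially small scales. We obtain it by integrating by parts on the sample space, an idea borrowed from Malliavin calculus.

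Section 4 contains the proofs.

## 2. Bounds for Kernel Estimators

### 2.1 Introduction and Summary

Throughout this section,

(2.1.1) $K$ is a symmetric, compactly supported, square integrable probability density.

Let $\kappa$ and $\varphi$ be the characteristic functions of $K$ and $f$. Let $\mathcal F_s(B)$ be the set of densities that vanish outside $[-B,B]$ and satisfy $\int(1+t^2)^s|\varphi(t)|^2dt\le B$.

Take any infinitely differentiable $K_0$ satisfying (2.1.1), any $0<\alpha<1/2$, and any $0<\zeta\le2^\alpha-1$. Define
$$K(x)=c_KK_0(x)\Big\{1+\zeta\sum_{m\ge1}2^{-\alpha m}\cos(2^mx)\Big\},\tag{2.1.2}$$
where $c_K$ makes the integral one. This kernel satisfies (2.1.1), is Hölder continuous with exponent $\alpha$, and does not depend on $n$.

Section 2.2 shows that $\hat h_f$ can be recovered almost exactly for these kernels. Section 2.3 shows that this fails for smoother kernels, and always fails for $h_f$.

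### 2.2 Recovery in the Case of ISE

Let the candidate bandwidths form a closed subset $\mathcal H_n$ of $(0,\infty)$ that meets every interval $[h,(1+n^{-1/10})h]$. The main case is $\mathcal H_n=(0,\infty)$. In Theorem 2.2, $\hat h_f$ is any minimizer of $\Delta(\cdot,f)$ over $\mathcal H_n$.

Put $H_n=[n^{-1/5}/\log n,\ n^{-1/5}\log n]$ and $t_n=\lambda n^{1/5}$. Let $\hat h$ minimize, over $\mathcal H_n\cap H_n$, the criterion
$$S(h)=\int\hat f_h^2-\frac1{\pi n(n-1)}\sum_{i\ne l}\int_{-t_n}^{t_n}\kappa(ht)\cos\{t(X_i-X_l)\}\,dt .$$

**Theorem 2.2:** *Let $K$ be given by (2.1.2). Suppose that either*

*(a) $\alpha\le2/5$, $s>2$ and $\lambda=n^{1/40}$; or*

*(b) $\alpha<1/2$, $s\ge9/4$ and $\lambda=1$.*

*Then there is $c>0$, depending only on $\alpha$, such that for every $B$,*
$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F_s(B)}P_f\Big(|\hat h/\hat h_f-1|>e^{-n^c}\Big)=0,\tag{2.2.1}$$
$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F_s(B)}P_f\Big(\frac{\Delta(\hat h,f)}{\Delta(\hat h_f,f)}-1>e^{-n^c}\Big)=0.\tag{2.2.2}$$

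Remark 2.2.1: For smooth kernels, the best possible errors in (2.2.1) and (2.2.2) are $n^{-1/10}$ and $n^{-1/5}$.

Remark 2.2.2: If $\mathcal H_n$ is a geometric grid with ratio between $1+2e^{-n^c}$ and $1+n^{-1/10}$, then $P_f(\hat h=\hat h_f)\to1$.

Remark 2.2.3: As $\zeta\to0$, $K\to K_0$ uniformly. The asymptotic MISE can therefore be made arbitrarily close to that of the Epanechnikov kernel. In case (a), the selector does not depend on $s$ or $B$, and $f$ needs only slightly more than two derivatives.

Remark 2.2.4: The criterion $S$ is least-squares cross-validation with high frequencies removed from the cross term. Frequency truncation of cross-validation is due to Chiu (1991). Here it is essential to leave $\int\hat f_h^2$ intact, since that term carries the roughness.

### 2.3 Lower Bounds for ISE and MISE

Now let all $h>0$ be candidates. Fix a compactly supported density $f_0$ whose square root is infinitely differentiable, and put $\mathcal S=\{af_0(a\,\cdot):1\le a\le2\}$.

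**Theorem 2.3:** *Assume (2.1.1), and let $\hat h$ be any selector. Then*
$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\ \sup_{f\in\mathcal S}P_f\big(|\hat h/h_f-1|>\epsilon n^{-1/2}\big)\ge1/2.\tag{2.3.1}$$
*If also $\int t^2\kappa(t)^4dt<\infty$, then*
$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\ \sup_{f\in\mathcal S}P_f\big(|\hat h/\hat h_f-1|>\epsilon n^{-1/10}\big)\ge1/2.\tag{2.3.2}$$

Remark 2.3.1: Hall and Marron (1988) obtained these rates for kernels with a Hölder continuous second derivative, and we use their scale alternatives. Since (2.3.1) covers the kernels (2.1.2), the two targets have exchanged places for those kernels.

Remark 2.3.2: If $K$ is $\alpha$-Hölder, then $|\kappa(t)|\le C|t|^{-\alpha}$ and $\int_R^{2R}\kappa^2\le CR^{-2\alpha}$. Hence (2.3.2) holds for every kernel that is Hölder with exponent above $1/2$, and the threshold in Theorem 2.2 is sharp. It also holds for every kernel of bounded variation.

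Remark 2.3.3: We do not settle $\alpha=1/2$, or whether $\hat h=\hat h_f$ exactly when $\mathcal H_n=(0,\infty)$. The exponent $c$ obtained below is small, and no claim is made about moderate samples.

## 3. Bounds for Histograms

### 3.1 Introduction and Summary

Let $f$ be a density on $[0,1]$, and let $\hat f_k$ be the histogram with $k$ equal bins, $1\le k\le n$. Define $\Delta(k,f)$ and $M(k,f)$ as before, with minimizers $\hat k_f$ and $k_f$.

For $s>1$, let $\|f\|_{C^s}$ be the usual Hölder norm on $[0,1]$. Fix $B\ge4$, and let $\mathcal G_s(B)$ consist of the densities with $\|f\|_{C^s}\le B$ and $\int(f')^2\ge1/B$. On this class both minimizers are of order $n^{1/3}$. Section 3.2 concerns $\hat k_f$, and Section 3.3 concerns $k_f$.

### 3.2 Exact Recovery in the Case of ISE

**Theorem 3.2:** *If $s>3/2$, there is a selector $\hat k$ such that*
$$\lim_{n\to\infty}\ \inf_{f\in\mathcal G_s(B)}P_f(\hat k=\hat k_f)=1.\tag{3.2.1}$$
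*If $1<s<3/2$, then every selector satisfies*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal G_s(B)}P_f\big(|\hat k-\hat k_f|\ge n^{1/4}/2\big)>0.\tag{3.2.2}$$

Remark 3.2.1: The selector chooses the histogram closest in $L_2$ to a smoother pilot estimate, as in the double kernel method of Devroye (1989). Stone (1985) showed that cross-validation makes the ratio of the achieved ISE to the smallest ISE tend to one. In (3.2.1) that ratio equals one with probability tending to one. The case $s=3/2$ is left open.

### 3.3 Bounds in the Case of MISE

**Theorem 3.3:** *If $3/2<s<3$, there is $\epsilon>0$ such that every selector satisfies*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal G_s(B)}P_f\big(|\hat k-k_f|\ge\epsilon n^{(3-s)/6}\big)\ge1/2.$$

Remark 3.3.1: With two bounded derivatives, the best number of bins for the observed sample can thus be found exactly. The best number on average remains uncertain by at least order $n^{1/6}$.

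## 4. Proofs

Write $P$ for the law of $X_1$, $P_n$ for the empirical measure, and $\|\cdot\|$ for the Lebesgue $L_2$ norm. Positive constants $c,C$ may change from line to line. All estimates are for large $n$ and are uniform over the density class in question. "With high probability" means with probability tending to one.

A function of several variables is *degenerate* if its $P$-integral in each single variable is zero. The degenerate part of $W(x,y)$ is
$$W^\circ(x,y)=W(x,y)-EW(x,X_2)-EW(X_1,y)+EW(X_1,X_2).$$

We use the Bernstein inequality of Arcones and Giné (1993, Proposition 2.3) in the following form. If $H$ is a bounded degenerate function of $r\le3$ variables and $p\ge1$, then with probability at least $1-Ce^{-p}$,
$$\Big|\sum_{i_1,\ldots,i_r\text{ distinct}}H(X_{i_1},\ldots,X_{i_r})\Big|\le C\big\{(pn)^{r/2}\|H\|_{L_2(P^r)}+p^{(r+1)/2}n^{(r-1)/2}\|H\|_\infty\big\}.\tag{4.0.1}$$
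Symmetry of $H$ is not needed, since symmetrization increases neither norm.

### 4.1 An Isolation Lemma

Fix $A\ge1$. Suppose that $f\le A$, that $f\ge1/A$ on an interval $J$, and that $n^{-1/3}/A\le b\le1$. Call a function of $(x,y)$ *local* if it is bounded, has bounded continuous first derivatives, and vanishes for $|x-y|>Ab$.

For $a$ in a finite set $\mathcal A$, let
$$Y_a=\mu_a+(n\sqrt b)^{-1}\sum_{i\ne l}W_a^\circ(X_i,X_l),$$
where $\mu_a$ is nonrandom and $W_a$ is symmetric and local. Let $(I_v,F_v)$, $1\le v\le N$, be pairs of nonempty subsets of $\mathcal A$. Assume that each $a$ lies outside $F_v$ for at most $A$ values of $v$. Put
$$G_v=\min_{a\in F_v}Y_a-\min_{a\in I_v}Y_a.$$

**LEMMA.** *Let $\Lambda\ge1$. Suppose that for each $v$ there is a local function $\tau_v$, supported in $J\times J$, such that*

*(i) $\int\tau_v(x,y)\,dy=0$, $|\partial_x\tau_v|\le A$, and $\|\tau_v\|_\infty\|\partial_xW_a\|_\infty\le A\Lambda$ for all $a$;*

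*(ii) $b^{-1}\iint\tau_v\,\partial_x(W_{a'}-W_a)\,dx\,dy\ge1/A$ for all $a\in I_v$ and $a'\in F_v$.*

*There are $c_0,C$, depending only on $A$, with the following property. If $p\ge3\log(nN|\mathcal A|)$ and $\Lambda p^2\sqrt b\le c_0$, then for $0<\gamma\le1$,*
$$P_f(0\le G_v\le\gamma\text{ for some }v)\le C(\gamma p+n^{-1}).$$

PROOF OF LEMMA. Fix $v$ and omit it from the notation. Put $T(x,y)=\tau(x,y)/\{f(x)f(y)\}$, taken to be zero outside $J\times J$. Define
$$V=\frac1{n\sqrt b}\sum_{i\ne l}T(X_i,X_l)\frac{\partial}{\partial X_i},\qquad D=-\frac1{n\sqrt b}\sum_{i\ne l}\frac{\partial_x\tau(X_i,X_l)}{f(X_i)f(X_l)}.$$
For a Lipschitz function $\Phi$ of the sample, integration by parts in each $X_i$ gives
$$E(V\Phi)=E(D\Phi).\tag{4.1.1}$$
No derivative of $f$ appears, because the factor $1/f(X_i)$ cancels the density.

The summand of $D$ is degenerate and bounded, with $L_2(P^2)$ norm at most $C\sqrt b$. By (4.0.1), $|D|\le Cp$ except with probability $Ce^{-p}$.

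Next let $\omega_a(x,z)=\partial_xW_a(x,z)-E\,\partial_xW_a(x,X_1)$. Then
$$VY_a=\frac2{n^2b}\sum_i\sum_{l\ne i}\sum_{m\ne i}T(X_i,X_l)\,\omega_a(X_i,X_m),$$
and $|\omega_a(x,z)|\le\|\partial_xW_a\|_\infty\{1(|x-z|\le Ab)+Cb\}$. We apply (4.0.1) to two groups of terms.

For $l=m$, the summand is bounded by $C\Lambda$ and has mean $\iint\tau\,\partial_xW_a$, by (i). Its one-variable projections are bounded by $C\Lambda b$. Its degenerate part has $L_2(P^2)$ norm at most $C\Lambda\sqrt b$. So the sum of these terms differs from its mean by at most $C\Lambda p^2(n^{3/2}b+n\sqrt b)$.

For $l\ne m$, the function $H(x,y,z)=T(x,y)\omega_a(x,z)$ has $P$-integral zero in $y$ and in $z$. Hence $H_2(y,z)=EH(X_1,y,z)$ and $H-H_2$ are both degenerate. They satisfy
$$|H_2(y,z)|\le C\Lambda b\{1(|y-z|\le2Ab)+b\},\qquad|H-H_2|\le C\Lambda.$$
So the sum of these terms is at most $C\Lambda p^2(n^2b^{3/2}+n^{3/2})$ in absolute value.

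Since $nb^3\ge A^{-3}$, it follows that, except with probability $Ce^{-p}$,
$$\Big|VY_a-2(1-n^{-1})b^{-1}\iint\tau\,\partial_xW_a\Big|\le C\Lambda p^2\sqrt b.$$
Almost everywhere, the gradient of $G$ equals that of some $Y_{a'}-Y_a$ with $a\in I$ and $a'\in F$. Take $c_0$ small and use (ii). There is then an event $\mathcal E$, with $P_f(\mathcal E^c)\le CN|\mathcal A|e^{-p}$, on which
$$V_vG_v\ge1/(2A)\quad\text{and}\quad|D_v|\le Cp\qquad\text{for all }v.$$
Off this event, $|V_vG_v|$ and $|D_v|$ are still at most $Cn^2$.

Apply (4.1.1) to $\Phi=\min\{\max(G_v,0),\gamma\}$. A Lipschitz function has zero gradient almost everywhere on a level set, so $V_v\Phi=1(0\le G_v\le\gamma)V_vG_v$ almost surely. Therefore
$$P_f(0\le G_v\le\gamma)\le C\gamma p\,P_f(G_v>0)+Cn^2P_f(\mathcal E^c).$$
If $G_v>0$, every global minimizer of $Y$ lies outside $F_v$. Hence $\sum_v1(G_v>0)\le A$. Summing over $v$ proves the lemma.

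### 4.2 Proof of Theorem 2.2

We omit $f$ from $\Delta$ and $M$. Put $Q=K*K$, $\sigma^2=\int x^2K(x)\,dx$ and $\mathcal D=h\,d/dh$. For an even function $q$, let
$$U_h(q)=n^{-2}\sum_{i\ne l}W^\circ(X_i,X_l),\qquad\text{where }W(x,y)=q_h(x-y).$$
On $\mathcal F_s(B)$ we have $\int(1+|t|)|\varphi|\le C$. So $f$ and $f'$ are bounded, and $f\ge c$ on some interval $J$ of length $c$. Also $|\varphi(t)|\ge1/2$ for $|t|\le1/B$, so that $\|f''\|\asymp1$.

*Step 1: Localization.* This step uses only (2.1.1) and, for the statements about $\Delta$, Hölder continuity of $Q$. We have
$$M(h)=\frac{\|K\|^2}{nh}+\frac1{2\pi}\int\big[\{1-\kappa(ht)\}^2-n^{-1}\kappa(ht)^2\big]|\varphi(t)|^2dt.$$
Since $1-\kappa(x)\ge c\min(x^2,1)$, this gives $M(h)\ge c\{(nh)^{-1}+\min(h^4,1)\}$ for all $h$.

For $r=0,1,2$,
$$(x\,d/dx)^r\{1-\kappa(x)\}^2=4^{r-1}\sigma^4x^4+O\{\min(x^4,x^6)\}.$$
As $s>2$, it follows that when $h\to0$,
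$$\mathcal D^rM(h)=(-1)^r\frac{\|K\|^2}{nh}+4^{r-1}\sigma^4\|f''\|^2h^4\{1+o(1)\}+O(n^{-1}).\tag{4.2.1}$$
Thus $b=h_f$ is unique and $b\asymp n^{-1/5}$. For $y$ in any bounded set,
$$M(be^y)-M(b)\asymp n^{-4/5}y^2,\tag{4.2.2}$$
and $M(be^y)\ge2M(b)$ when $|y|$ exceeds a constant.

Expanding the square in $\Delta$ gives
$$\Delta(h)=M(h)+U_h(Q)+L(h),\qquad L(h)=2(P_n-P)\{(1-n^{-1})Q_h*f-K_h*f\}.$$
The function in braces is bounded and has $L_2$ norm at most $CM(h)^{1/2}$. Apply (4.0.1) with $p=\log^2n$ on a grid of polynomial size, and use Hölder continuity between grid points. With high probability,
$$|\Delta(h)/M(h)-1|\le n^{-1/10}\log^4n\qquad\text{for all }n^{-2}\le h\le n.$$
For $h<n^{-2}$, nonnegativity of $K$ gives $\|\hat f_h\|^2\ge n\|K\|^2$. For $h>n$ we have $\|\hat f_h\|^2\le\|K\|^2/n$. In both cases $\Delta(h)\ge c$. Consequently, for any random bandwidth $h$,
$$\Delta(h)\le M(b)\{1+o_p(1)\}\quad\text{implies}\quad h/b\to1\text{ in probability.}\tag{4.2.3}$$

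*Step 2: Both $\Delta$ and $S$ are small tilts of one function.* Put $\Gamma(h)=M(h)+U_h(Q)$, and let $\Xi$ be either $\Delta-\Gamma$ or $S-\Gamma$. We claim that for each fixed $r\ge1$,
$$\{E|\mathcal D\Xi(h)|^r\}^{1/r}\le C_r(\log n)^C\lambda^{1-\alpha}n^{-9/10},\qquad h\in H_n.\tag{4.2.4}$$

Let $\kappa_1(x)=x\kappa'(x)$. Since $xK(x)$ is odd, compactly supported and $\alpha$-Hölder,
$$|\kappa_1(x)|\le C\min(x^2,|x|^{1-\alpha}),\qquad\int_{-R}^R\kappa_1^2\le CR^{2-2\alpha}.$$
Now $\Delta-\Gamma=L$, and the term $\int\hat f_h^2$ cancels in $S-\Delta$. The Hoeffding decomposition of $\mathcal D\Xi$ therefore has only the following three kinds of term.

First, there are linear statistics $(P_n-P)g$ in which the Fourier transform of $g$ is bounded in modulus by $C|\kappa_1(ht)\varphi(t)|$. Here $\|g\|\le Ch^2$ and $\|g\|_\infty\le Ch$. By (4.0.1), these terms have $r$th moment norm $O(h^2n^{-1/2}+h/n)$.

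Second, there is the nonrandom term
$$\pi^{-1}\int_{|t|>t_n}\kappa_1(ht)|\varphi(t)|^2dt=O\{(ht_n)^{1-\alpha}t_n^{-2s}\}.$$
In both (a) and (b), $t_n^{-2s}\le n^{-9/10}$.

Third, there is the average over pairs of the degenerate part of $-2g(X_i-X_l)$, where $g$ has Fourier transform $\kappa_1(ht)1(|t|\le t_n)$. Here $\|g\|\le Ch^{-1/2}(ht_n)^{1-\alpha}$ and $\|g\|_\infty\le Cht_n^2$. The moment norm is
$$O\{n^{-1}h^{-1/2}(ht_n)^{1-\alpha}+n^{-3/2}ht_n^2\}.$$
These three bounds prove (4.2.4).

Put $\beta=2\alpha$, and define $w$ and $\eta$ by
$$n^{1/10}w^2=w^\beta,\qquad\lambda^{1-\alpha}w^{1-\beta}=n^{-\eta}.$$
Then $\eta>0$. This is immediate in case (b). In case (a) it is equivalent to $(1-\alpha)^2<2(1-2\alpha)$, which holds for $\alpha\le2/5$. Fix $\varepsilon>0$ such that
$$\varepsilon<\min(\eta/7,\,1-\beta),\qquad\varepsilon(2+4/\beta)<1/20.$$
For the rest of this proof, $p=n^\varepsilon$.

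Take $r=1/\varepsilon$ in (4.2.4). Apply Markov's inequality to $\int_{H_n}|\mathcal D\Xi|^r\,dh/h$, and then Hölder's inequality. With high probability,
$$n\sqrt b\,|\Xi(h)-\Xi(h')|\le p\lambda^{1-\alpha}|\log(h/h')|^{1-\varepsilon}\qquad\text{for all }h,h'\in H_n.\tag{4.2.5}$$
In particular, $S-\Delta$ varies by $o_p(n^{-4/5})$ over $H_n$. By (4.2.3), both $\hat h/b$ and $\hat h_f/b$ tend to one in probability.

Write $h=b/u$, and put
$$\mathcal U=\{u\in[0.9,1.1]:b/u\in\mathcal H_n\},\qquad Y(u)=n\sqrt b\,\{\Gamma(b/u)-M(b)\}.$$
Let $u^*$ minimize $Y$ over $\mathcal U$. With high probability, each of $b/\hat h$ and $b/\hat h_f$ minimizes over $\mathcal U$ the sum of $Y$ and a tilt obeying (4.2.5). We show that any such minimizer is exponentially close to $u^*$.

*Step 3: The scales of $Y$.* Write $K$ as a linear combination of the functions $K_0(x)e^{itx}$, with $t\in\{0,\pm2,\pm4,\pm8,\ldots\}$. The convolution of two of these is
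$$e^{it'x}\int K_0(y)K_0(x-y)e^{i(t-t')y}dy.$$
If $t\ne t'$, then $|t-t'|\ge\max(|t|,|t'|)/2$. Integration by parts shows that this function and each of its derivatives then decay faster than every power of $\max(|t|,|t'|)$. With $\psi=K_0*K_0$, we obtain
$$Q=\sum_{m\ge0}2^{-\beta m}q_m,\qquad q_m(z)=c_*\psi(z)\cos(2^mz)\quad(m\ge1),$$
where $c_*>0$, and $q_0$ is even, smooth and compactly supported.

Accordingly $Y=\mu+Z$, where
$$\mu(u)\asymp n^{1/10}(u-1)^2,\qquad Z=\sum_{m\ge0}2^{-\beta m}Z_m,\qquad Z_m(u)=n\sqrt b\,U_{b/u}(q_m),$$
and $\mu$ is nonrandom. For every sample, $|Z_m^{(r)}|\le Cn^22^{rm}$ for $r=0,1,2$.

Put $j_*=\lfloor p^{1/2}\rfloor$ and $m_*=\lceil2j_*/\beta\rceil$. Apply (4.0.1) on a grid of mesh $n^{-2}2^{-m_*}$, which has $e^{o(p)}$ points. With high probability,
$$|Z_m(u)|\le Cp,\qquad|Z_m'(u)|\le Cp2^m\qquad(m\le m_*,\ 0.9\le u\le1.1).\tag{4.2.6}$$
The terms with $m>m_*$ contribute at most $Cn^24^{-j_*}$ to $Z$. Hence
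$$|Z(u)-Z(u')|\le Cp|u-u'|^\beta+Cn^24^{-j_*}.$$

Let $u$ minimize $Y$, or one of its tilts, over $\mathcal U$. Suppose that $x=|u-1|/w\ge1$. Compare $u$ with a point of $\mathcal U$ within $w$ of 1, and divide by $w^\beta$. This gives
$$cx^2\le C+Cpx^\beta+Cpn^{-\eta}w^{-\varepsilon}x\le Cpx.$$
So, with high probability, $u^*$, $b/\hat h$ and $b/\hat h_f$ all lie within $d_0=p^2w=o(1)$ of 1.

For two points at distance $d\le2d_0$, the right side of (4.2.5) is at most
$$Cp^3w^{-\varepsilon}n^{-\eta}d^\beta\le Cp^{-3}d^\beta.\tag{4.2.7}$$

*Step 4: The minimum of $Y$ is a cusp.* We prove that, for a large constant $R$ and with high probability,
$$Y(u)-Y(u^*)>p^{-2}2^{-\beta j}\quad\text{for all }u\in\mathcal U\text{ with }|u-u^*|\ge R2^{-j},\tag{4.2.8}$$
simultaneously for all $j\le j_*$ with $2^{-j}\le d_0$.

Fix such a $j$, and put $\ell=\lceil(4/\beta)\log_2p\rceil$. Define
$$Y^{(j)}=2^{\beta j}\Big(\mu+\sum_{m\le j+\ell}2^{-\beta m}Z_m\Big).$$
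On the event (4.2.6), $|Y^{(j)}-2^{\beta j}Y|\le Cp^{-3}$. The Lipschitz constant of $Y^{(j)}$ is at most $Cn^22^{j+\ell}$. Let $\mathcal A\subset\mathcal U$ be an $n^{-3}2^{-j-\ell}$-net with $O(n^32^{j+\ell})$ points. On $\mathcal A$, the process $Y^{(j)}$ has the form required in the lemma, with
$$W_u(x,y)=w_u\{(x-y)/b\},\qquad w_u(z)=u\sum_{m\le j+\ell}2^{\beta(j-m)}q_m(uz).$$

Choose $\delta\in(0,1]$ so that $\psi$ vanishes outside $[-1/\delta,1/\delta]$. Let $u_v$ run over a grid of mesh $\delta2^{-j}$ in $[0.9,1.1]$, and set
$$I_v=\{a\in\mathcal A:|a-u_v|\le\delta2^{-j}\},\qquad F_v=\{a\in\mathcal A:|a-u_v|\ge(R/2-2)2^{-j}\}.$$
Discard pairs with an empty member. Each $a$ lies outside $F_v$ for $O(R/\delta)$ values of $v$.

Let $\chi$ be a translate of a fixed smooth probability density, supported in $J$. With $t=2^ju_v$, put
$$g(z)=t^{-1}\psi(z)\sin(tz),\qquad\tau_v(x,y)=b\,\chi(x)\,g\{(x-y)/b\}.$$
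The function $g$ is odd, and
$$|\partial_x\tau_v|\le C,\qquad\|\tau_v\|_\infty\le Cb2^{-j},\qquad\|\partial_xW_u\|_\infty\le Cb^{-1}2^{j+\ell}.$$
So (i) holds with $\Lambda=2^\ell$.

For (ii), note that
$$b^{-1}\iint\tau_v\,\partial_xW_u=-\int g'w_u.$$
Two integrations by parts give $|\int g'(z)q_m(uz)\,dz|\le C(1+|t-2^mu|)^{-2}$. If $m\ne j$, then $|t-2^mu|\ge2^{\max(j,m)}/3$. Those terms together contribute $O(2^{-j})$, and so
$$\int g'w_u=\frac{c_*u}2\int\psi(z)\psi(uz)\cos\{2^j(u-u_v)z\}\,dz+O(2^{-j}).$$
For $u\in I_v$, the cosine exceeds $1/2$ on the support of $\psi$, so the right side is at least $c$. For $u\in F_v$, it is $O(R^{-2}+2^{-j})$. Thus (ii) holds when $R$ is large.

We have $\log(nN|\mathcal A|)=O(j_*)=o(p)$. Also $\Lambda p^2\sqrt b\to0$ by the choice of $\varepsilon$. The lemma, with $\gamma=2p^{-2}$, gives
$$P_f(0\le G_v\le2p^{-2}\text{ for some }v)\le C/p.$$

Suppose that (4.2.6) holds and that (4.2.8) fails at $u$. At the net points nearest to $u$ and $u^*$, the value of $Y^{(j)}$ is then within $2p^{-2}$ of its minimum over $\mathcal A$. One of these two points is at distance at least $(R/2-1)2^{-j}$ from a minimizer $a^*$ of $Y^{(j)}$ over $\mathcal A$. For a block $I_v$ containing $a^*$, we get $0\le G_v\le2p^{-2}$. Summing over $j$ bounds the probability of this by $Cj_*/p\to0$, which proves (4.2.8).

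*Step 5: Conclusion.* Let $u$ be $b/\hat h$ or $b/\hat h_f$, and put $d=|u-u^*|\le2d_0$. Since $u$ minimizes a tilt of $Y$, (4.2.7) gives
$$Y(u)-Y(u^*)\le Cp^{-3}d^\beta.$$
If $d\ge R2^{-j_*}$, choose $j$ with $R2^{-j}\le d<2R2^{-j}$. Then (4.2.8) gives $Y(u)-Y(u^*)\ge cp^{-2}d^\beta$, a contradiction.

Hence $|\hat h/\hat h_f-1|\le C2^{-j_*}$ with high probability. This proves (2.2.1) with $c=\varepsilon/3$.

Finally, $S(\hat h)\le S(\hat h_f)$ implies
$$\Delta(\hat h)-\Delta(\hat h_f)\le|(S-\Delta)(\hat h)-(S-\Delta)(\hat h_f)|.$$
Now (4.2.5) and $\Delta(\hat h_f)\ge cn^{-4/5}$ give (2.2.2). ∎

### 4.3 Proof of Theorem 2.3

Fix $\delta>0$. Put $\delta_n=\delta n^{-1/2}$ and $f_1(x)=(1+\delta_n)f_0\{(1+\delta_n)x\}$. The Hellinger distance between $f_0$ and $f_1$ is at most $C\delta_n$. So the laws of the two samples are within $C\delta$ in total variation. For any events with $P_{f_0}(A_0\cap A_1)\to0$,
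$$P_{f_0}(A_0)+P_{f_1}(A_1)\le1+C\delta+o(1).\tag{4.3.1}$$

By scaling, $h_{f_1}=h_{f_0}/(1+\delta_n)$. The events $\{|\hat h/h_{f_i}-1|\le\epsilon n^{-1/2}\}$, $i=0,1$, are therefore disjoint for $\epsilon<\delta/3$. Letting $\epsilon\to0$ and then $\delta\to0$ proves (2.3.1).

The same argument proves (2.3.2) once we show that, under $f_0$,
$$n^{1/10}\log(\hat h_{f_0}/\hat h_{f_1})\text{ converges in probability to a nonzero constant.}\tag{4.3.2}$$

The hypothesis says that $Q'\in L_2$. Thus $Q$ is Hölder continuous, and Step 1 of Section 4.2 applies. Put $b=h_{f_0}$, $h=be^y$ and $\nu=n^{-1/10}$. Since
$$|\Delta(h,f_1)^{1/2}-\Delta(h,f_0)^{1/2}|\le\|f_1-f_0\|=O(n^{-1/2}),$$
both minimizers have $y=o_p(1)$, by (4.2.3).

The process $Z(y)=n^{9/10}(\Delta-M)(be^y,f_0)$ is absolutely continuous. Its derivative is
$$Z'(y)=n^{9/10}\{U_h(Q_1)+\mathcal DL(h)\},\qquad Q_1=-(xQ)'\in L_2.$$
For any even $q\in L_2$ we have $EU_h(q)^2\le Cn^{-2}\|q_h\|^2$. Also, in root mean square,
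$$\mathcal DL(h)=2\sigma^2h^2(P_n-P)f_0''+o(n^{-9/10}).$$
Dilation is continuous in $L_2$. Hence, for any $y_n\to0$,
$$\sup_{|y|\le1}EZ'(y)^2\le C,\qquad\sup_{|y|\le y_n}E\{Z'(y)-Z'(0)\}^2\to0.\tag{4.3.3}$$

Up to a term not depending on $h$, the difference $\Delta(h,f_1)-\Delta(h,f_0)$ equals $-2P_n\{K_h*(f_1-f_0)\}$. We have
$$(f_1-f_0)''=\delta_n(xf_0)'''+O(\delta_n^2),\qquad\int(xf_0)'''f_0=-\tfrac32\|f_0'\|^2.$$
By Taylor expansion, the $y$-derivative of this difference is $n^{-9/10}e^{2y}\{c_1\delta+o_p(1)\}$, uniformly in $|y|\le1$, with $c_1>0$.

By (4.3.3), $E\sup_{|y|\le d}|Z(y)-Z(0)|\le Cd$. Combine this with (4.2.2) and Markov's inequality. Outside a single event of vanishing probability, either minimizer falls in $2^k\nu\le|y|\le2^{k+1}\nu\le1$ with probability at most $C2^{-k}$. So both minimizers have $y=O_p(\nu)$.

By (4.2.1) and (4.3.3), uniformly for $v$ in bounded sets and for $i=0,1$,
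$$n\{\Delta(be^{\nu v},f_i)-\Delta(b,f_i)\}=c_2v^2+\{Z'(0)+ic_1\delta\}v+o_p(1),$$
with $c_2>0$. The two minimizers in $v$ therefore differ by $c_1\delta/(2c_2)+o_p(1)$. This is (4.3.2). ∎

### 4.4 Proof of Theorem 3.2

Let $\Pi_k$ be the orthogonal projection onto functions constant on the $k$ bins, and let $\Pi_k^\perp=I-\Pi_k$. The kernel $\Pi_k(x,y)$ equals $k$ if $x$ and $y$ share a bin, and zero otherwise.

We have $\|\Pi_k^\perp g\|_\infty\le\|g'\|_\infty/k$. For $g_1,g_2$ bounded in $C^s$ with $1<s\le2$, Taylor expansion on each bin gives
$$\langle\Pi_k^\perp g_1,\Pi_k^\perp g_2\rangle=\frac{\langle g_1',g_2'\rangle}{12k^2}+O(k^{-1-s}).\tag{4.4.1}$$
Together with $\|\Pi_k^\perp f\|\ge\|\Pi_{mk}^\perp f\|$, this shows that $\|\Pi_k^\perp f\|^2\asymp k^{-2}$ for all $k$, on $\mathcal G_s(B)$.

Since $\Pi_k^\circ(x,x)=k+O(1)$,
$$n\Delta(k,f)=k+n\|\Pi_k^\perp f\|^2+\xi_k+O(1),\qquad\xi_k=n^{-1}\sum_{i\ne l}\Pi_k^\circ(X_i,X_l).\tag{4.4.2}$$
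Here $E\xi_k^2\le Ck$. By (4.0.1), with high probability $|\xi_k|\le k^{1/2}\log^4n$ for all $k\le n$.

*Step 1: The selector.* To prove (3.2.1) we may assume $3/2<s<2$, by inclusion of the classes. Take the piecewise linear projection estimator on about $(n/\log n)^{1/(2s+1)}$ equal cells. By Bernstein's inequality, its uniform error is $O\{(\log n/n)^{s/(2s+1)}\}$ with high probability.

Let $\tilde f$ be a function with $\|\tilde f\|_{C^s}\le B$ that is closest to this estimator in the uniform norm, up to $1/n$. Let $\hat k$ minimize $\Delta(k,\tilde f)=\|\hat f_k-\tilde f\|^2$.

Put $e=\tilde f-f$. Then $\|e\|_{C^s}\le2B$, and interpolation gives, with high probability,
$$\|e'\|_\infty\le C(\log n/n)^{(s-1)/(2s+1)}\le n^{-1/8}.$$
Up to a term not depending on $k$,
$$\Delta(k,\tilde f)-\Delta(k,f)=2\langle\Pi_k^\perp f,\Pi_k^\perp e\rangle+2(P_n-P)\Pi_k^\perp e.\tag{4.4.3}$$

Consider $k\sqrt n(P_n-P)\Pi_k^\perp g$ as a process indexed by the functions $g$ with $\|g\|_{C^s}\le2B$ and $\|g'\|_\infty\le n^{-1/8}$. By Hoeffding's inequality, its increments are sub-Gaussian for the distance $\|g_1'-g_2'\|_\infty$. The metric entropy at radius $x$ is $O(x^{-1/(s-1)})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Dudley's inequality in tail form (Vershynin 2018, Theorem 8.1.6) bounds the supremum by
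$$C\int_0^{2n^{-1/8}}x^{-1/(2s-2)}dx+Cn^{-1/8}\log n,$$
except with probability $2e^{-\log^2n}$. The integral converges because $s>3/2$. So, for some $\eta>0$ and with high probability,
$$n|(P_n-P)\Pi_k^\perp e|\le n^{1/2-\eta}/k\qquad\text{for all }k\le n.$$

Thus $n$ times the right side of (4.4.3) is $o(k+nk^{-2})$ uniformly in $k$, and both $\hat k$ and $\hat k_f$ are of order $n^{1/3}$. Reduce $\eta$ so that $\eta<\min\{1/24,(2s-3)/6\}$. For $k$ of that order, (4.4.1) gives
$$n\Delta(k,f)=k+\frac{n\|f'\|^2}{12k^2}+O(n^{1/6}\log^4n),$$
$$n\{\Delta(k,\tilde f)-\Delta(k,f)\}=\text{const}+\frac{n\langle f',e'\rangle}{6k^2}+O(n^{1/6-\eta}).$$

Put $k_0=(n\|f'\|^2/6)^{1/3}$. The main part of the first line exceeds its minimum by at least $cn^{-1/3}(k-k_0)^2$. The main part of the second line has slope $O(n^{-1/8})$. Hence, with high probability, both minimizers belong to
$$\mathcal A=\{k:|k-k_0|\le n^{1/4}\log^3n\},$$
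and $n\{\Delta(k,\tilde f)-\Delta(k,f)\}$ varies by $O(n^{1/6-\eta})$ over $\mathcal A$. It now suffices to prove:

(4.4.4) With high probability, the two smallest of the values $n\Delta(k,f)$, $k\in\mathcal A$, differ by at least $cn^{1/6}\log^{-3}n$.

*Step 2: Proof of (4.4.4).* Put $b=1/k_0$, $\Lambda=n^{1/12}$ and $p=\log^2n$. Let $0\le\chi\le1$ be smooth, supported in $[0,1]$, and equal to one on $[1/\Lambda,1-1/\Lambda]$, with $|\chi'|\le C\Lambda$. In the lemma take
$$W_k(x,y)=bk\sum_{j\in\mathbb Z}\chi(kx-j)\chi(ky-j),\qquad\mu_k=\sqrt b\,(k+n\|\Pi_k^\perp f\|^2),$$
with $I_k=\{k\}$ and $F_k=\mathcal A\setminus\{k\}$.

On $[0,1]^2$, the function $W_k-b\Pi_k$ is bounded and vanishes outside a set of area $Cb/\Lambda$. By (4.0.1) and (4.4.2), with high probability,
$$\max_{k\in\mathcal A}|Y_k-n\sqrt b\,\Delta(k,f)|\le n^{-1/30}.\tag{4.4.5}$$

Choose $J\subset[0,1]$, of length $|J|\ge c$, on which $f\ge1/2$. Put $\rho=|J|/50$. Let $0\le g\le1$ be smooth and supported in $[-\rho,\rho]$, with $g(0)=1$. For $k\in\mathcal A$, define
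$$\tau_k(x,y)=k^{-1}\sum_jg(kx-j)\,g'(ky-j).$$
The sum runs over the $N_k\ge k|J|/2$ consecutive integers $j$ with $[(j-1)/k,(j+1)/k]\subset J$. Condition (i) is immediate.

Write $g_j(x)=g'(kx-j)$. For $k'\in\mathcal A$, integration by parts gives
$$b^{-1}\iint\tau_k\,\partial_xW_{k'}=-\sum_j\|\Pi_{k'}g_j\|^2+O(1/\Lambda).$$
The function $g_j$ has integral zero and is supported within $\rho/k$ of $j/k$. That interval contains at most one edge $x_0$ of the $k'$ bins. If it contains one, then
$$\|\Pi_{k'}g_j\|^2=2k'k^{-2}g(kx_0-j)^2.$$
Otherwise the norm is zero. For $k'=k$, the sum over $j$ is therefore $2N_k/k$.

For $k'\ne k$, put $a=|k'-k|/k$, so that $1/k\le a=o(1)$. The $j$th term vanishes unless $ja$ is within $2\rho$ of an integer. The number of such $j$ is at most
$$(N_ka+2)(4\rho/a+1)\le N_k\{4\rho+16\rho/|J|+o(1)\}\le N_k/2.$$
So the sum is at most $3N_k/(2k)$. Condition (ii) follows, with lower bound $|J|/4-o(1)$.

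Since $\Lambda p^2\sqrt b\to0$, the lemma applies with $\gamma=\log^{-3}n$. Together with (4.4.5), it gives (4.4.4). This proves (3.2.1).

*Step 3: Proof of (3.2.2).* Let $g_0(x)=x+1/2$ and $k_1=\lceil(n/6)^{1/3}\rceil$. Let $k_2\ne k_1$ be an integer with $k_2/k_1\to1$. The function $\Pi_k^\perp g_0$ is the sawtooth
$$-\sum_{r\ge1}\frac{\sin(2\pi rkx)}{\pi rk}.$$
So if $f=g_0+\sum_{i=1}^2a_i\sin(2\pi k_ix)$ and $0.9\le k/k_1\le1.1$, then
$$\|\Pi_k^\perp f\|^2=\frac1{12k^2}-\sum_{i=1}^2\frac{a_i1(k=k_i)}{\pi k}+O(a_1^2+a_2^2).\tag{4.4.6}$$

Take $k_2=k_1+\lceil n^{1/4}\rceil$ and $0<\eta<\min\{(3-2s)/6,\,1/12\}$. For a large constant $R$ and $m=1,2$, put
$$e_m=n^{-1/2}\sin(2\pi k_mx),\qquad f_0=g_0+n^\eta(e_1+e_2),\qquad f_m=f_0+Re_m.$$
These densities converge to $g_0$ in $C^s$, so they belong to $\mathcal G_s(B)$ for large $n$.

Let the sample come from $f_0$, and define $\xi_k$ accordingly. Hoeffding's inequality gives $n\max_k|(P_n-P)\Pi_ke_m|=O_p(\log n)$. Hence, uniformly in $k\le n$,
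$$n\Delta(k,f_m)=k+n\|\Pi_k^\perp f_m\|^2+\xi_k+O_p(\log n).$$
By (4.4.1), $\hat k_{f_m}/k_1\to1$ in probability. By (4.4.6), for $0.9\le k/k_1\le1.1$,
$$n\Delta(k,f_m)=k+\frac n{12k^2}+\xi_k-\frac{\sqrt n}{\pi k}\sum_{i=1}^2\{n^\eta+R\,1(i=m)\}1(k=k_i)+o_p(n^{1/6}).$$

At $k_1$ and $k_2$, the function $k+n/(12k^2)$ is within $O(n^{1/6})$ of its minimum. The subtracted term there has order $n^{1/6+\eta}$, which dominates every $\xi_k$ in this range. So $\hat k_{f_m}\in\{k_1,k_2\}$ with high probability.

To compare these two points, note that $n^{1/2+\eta}(1/k_1-1/k_2)=o(n^{1/6})$. Also $E\xi_{k_i}^2\le Cn^{1/3}$, with $C$ independent of $R$. For $R$ large, therefore,
$$P_{f_0}(\hat k_{f_1}=k_1,\ \hat k_{f_2}=k_2)\ge1/2.$$
For any selector, one of the events $A_m=\{|\hat k-\hat k_{f_m}|\ge n^{1/4}/2\}$ then has $P_{f_0}(A_m)\ge1/4$. By the Cauchy–Schwarz inequality,
$$P_{f_0}(A_m)^2\le P_{f_m}(A_m)\Big(\int f_0^2/f_m\Big)^n\le e^{CR^2}P_{f_m}(A_m).$$
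This proves (3.2.2). ∎

### 4.5 Proof of Theorem 3.3

The risk of the histogram satisfies
$$nM(k,f)=k-\|f\|^2+(n+1)\|\Pi_k^\perp f\|^2.$$
Keep $g_0$ and $k_1$ as above, and put
$$k_2=k_1+\lceil2\epsilon n^{(3-s)/6}\rceil,\qquad f_m=g_0+a\sin(2\pi k_mx),\qquad a=c_1n^{-s/3}.$$
For small $c_1$, both densities belong to $\mathcal G_s(B)$. By (4.4.1), with $\min(s,2)$ in place of $s$, we have $k_{f_m}/k_1\to1$.

By (4.4.6), the perturbation lowers $nM(k,f_m)$ at $k=k_m$ by at least $cn^{(2-s)/3}$. The remainder $O(na^2)$ is of smaller order. At $k_m$, the function $k+(n+1)/(12k^2)$ exceeds its minimum by at most
$$C\epsilon^2n^{(2-s)/3}+Cn^{-1/3}.$$
Since $s<3$, it follows for small $\epsilon$ that $k_{f_m}=k_m$ for $m=1,2$.

Since $s>3/2$, we have $na^2\to0$. So the total variation distance between the laws of the two samples tends to zero. The events $\{|\hat k-k_m|<\epsilon n^{(3-s)/6}\}$, $m=1,2$, are disjoint. Their probabilities under $f_1$ and $f_2$ respectively therefore sum to at most $1+o(1)$. ∎
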